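# Eigenvalues of Nested Distance Matrices Determine a Compact Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Add points of a metric space to a cloud one at a time, with repetitions allowed, and record the eigenvalues of the distance matrix after each addition. We prove that the set of triangular tables obtained in this way determines any compact metric space up to isometry. When the points are drawn independently from a measure of full support, the law of the table determines the measure as well, provided that the compact space is finite dimensional (finite box dimension suffices) or has a totally disconnected isometry group. These spaces include all compact Riemannian manifolds and all compact subsets of $\mathbb{R}^d$. For them, the result answers affirmatively a question of Vershik, Veprev and Zatitskii on the spectra of random distance matrices. As an application, we obtain a comparison of point clouds which uses eigenvalues only, needs no point correspondences, and in the limit vanishes exactly for isometric manifolds.

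## 1 Introduction

A main reason for computing intrinsic distances on a point cloud is to recognize the sampled object regardless of how it has been bent. Mémoli and Sapiro [14] compute these distances inside a union of balls. They then compare two objects by minimizing $\|D_1-PD_2P^T\|$ over permutation matrices $P$, where $D_1,D_2$ are $m\times m$ distance matrices.

The search over $m!$ permutations would disappear if one could compare eigenvalues instead, in the spirit of [7]. This possibility is set aside in [14, §7.2 and Appendix E], because different distance matrices can have the same spectrum. Letting the cloud grow does not remove the difficulty. The normalized eigenvalues converge to those of the integral operator whose kernel is the distance [11], and non-isometric spaces can share this limit (see Remark 1).

There is more spectral information in a cloud than this limit. If the points arrive in sequence, each leading block of the distance matrix has a spectrum, and these spectra form an interlacing triangular table. Vershik, Veprev and Zatitskii [19, §1.1.4] ask whether, for independent random points, the law of this table determines the metric measure space. They compare the problem to Kac's question on hearing the shape of a drum. We prove the following.

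- The set of possible tables determines **every compact metric space** up to isometry (Theorem 2). The table of one Baire-generic infinite sequence already suffices (Corollary 1).
- The law of the table determines **the metric and the measure**, for measures of full support on compact spaces that are finite dimensional or have a totally disconnected isometry group (Theorem 3).

The two theorems require no smoothness, no genericity of the space, and no assumption on eigenvalue multiplicities. The question of [19] is also posed for non-compact spaces. We do not settle that case, nor the recovery of the measure on infinite dimensional compact spaces with continuous symmetries.

The proof has three building blocks. First, the triangle inequality bounds the cardinality of a metric space in terms of the rank of its distance matrix, §3. Second, we construct a sequence that revisits a finite set in a nested pattern, §4. Any sequence with the same table has low rank, so it must revisit its own points exactly, and these repetitions force it to contain an almost isometric copy of the finite set. Third, we read the measure from random points appended to such a sequence, §5. The application to recognition is in §6, and concluding remarks are in §7.

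The closest earlier results are the reconstruction theorems of Gromov [8] and Vershik [17], which use all the entries of the distance matrices. The injectivity theorem of Maria, Oudot and Solomon [12] uses eigenfunctions as well as eigenvalues. Asymptotics of the spectra are studied in [3, 11, 18], and recognition by means of correspondences is developed in [15]. We know of no earlier answer to the question of [19], even for surfaces.

## 2 Preliminary Results and Notation

### 2.1 Notation

Throughout, $(X,\rho)$ and $(X',\rho')$ are non-empty compact metric spaces, and measures are Borel probability measures. After rescaling both spaces by a common factor, we assume that all distances are at most 1. The image of $\mu$ under a map $f$ is $f_*\mu$, and $W$ is the 1-Wasserstein distance.

A *word* is a finite sequence $x=(x_1,\dots,x_m)$ of points, with repetitions allowed. Its length is $|x|$. Products and powers of words denote concatenation. For $t\le m$ put
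$$D_t(x)=\big(\rho(x_i,x_j)\big)_{i,j\le t},\qquad \nu_t(x)=\frac1t\sum_{i\le t}\delta_{x_i}.$$

**Definition 1** *The* table *$\Lambda(x)\in\mathbb{R}^{m(m+1)/2}$ lists the ordered eigenvalues of $D_1(x),\dots,D_m(x)$. We write*
$$\mathcal T_m(X)=\Lambda(X^m),\qquad \mathcal L_m(X,\mu)=\Lambda_*\mu^{\otimes m}.$$

Tables are compared in the maximum norm. If $\mu$ has full support, then the support of $\mathcal L_m(X,\mu)$ is the compact set $\mathcal T_m(X)$.

We call $X$ *finite dimensional* if $X\times X$ has finite Hausdorff dimension. This holds whenever, for some $k$, the space $X$ can be covered by $O(\varepsilon^{-k})$ balls of radius $\varepsilon$.

Two standard facts will be used repeatedly.

**(F1)** An isometric embedding of a compact metric space into itself is onto [5, §1.6].

**(F2)** Let $(a_i)$ be dense in $X$. Suppose that for each $j$ there are $y^j_1,\dots,y^j_j\in X'$ with $|\rho'(y^j_i,y^j_l)-\rho(a_i,a_l)|\le 1/j$. Then, along a subsequence, $y^j_i\to h(a_i)$ for every $i$, where $h:X\to X'$ is an isometric embedding. This follows from a diagonal argument.

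### 2.2 Prelude

The following result is the one we strengthen. It is not used in the proofs.

**Theorem 1 ([8, 17])** *The sets $\{D_m(x):x\in X^m\}$, $m\ge1$, determine $X$ up to isometry. If $\mu$ has full support, the laws of $D_m$ under $\mu^{\otimes m}$, $m\geq 1$, determine $(X,\mu)$ up to a measure preserving isometry.*

**Remark 1** The Shrikhande graph and the $4\times4$ rook's graph are non-isomorphic strongly regular graphs with the same parameters. Their distance matrices are $2(J-I)-A$, where $A$ is the adjacency matrix and $J$ is the matrix of ones, so they have the same spectrum. Under uniform sampling, the limits of the normalized eigenvalues therefore agree. By Theorem 2, the sets of tables do not.

We now describe what will be read from a table.

**Definition 2** *Let $\nu$ be a measure on $X$. The* signature *of $x\in X$ is $s^\nu(x)=(s^\nu_k(x))_{k\ge1}$, where*
$$s_k^\nu(x)=\int \rho(x,y_1)\rho(y_1,y_2)\cdots\rho(y_k,x)\,d\nu(y_1)\cdots d\nu(y_k).$$

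In particular, $s^\nu_1(x)=\int\rho(x,y)^2d\nu(y)$. Signatures lie in the compact cube $[0,1]^{\mathbb N}$, with the metric $|u-v|=\sum_k2^{-k}|u_k-v_k|$. They are jointly continuous in $(\nu,x)$, for the weak topology on measures. Moreover,
$$|s^\nu(x)-s^\nu(y)|\le2\rho(x,y),\qquad |s^{(1-\theta)\nu+\theta\sigma}(x)-s^\nu(x)|\le2\theta \tag{1}$$
for any measure $\sigma$ and $\theta\in[0,1]$. The second bound holds because the $k$-th coordinate changes by at most $1-(1-\theta)^k\le k\theta$.

**Lemma 1** *The table of a word $x$ of length $m$ determines the following quantities, by formulas that do not depend on the space:*

1. *the rank of $D_m(x)$;*
2. *the numbers $c_t(x)=\sum_{l<t}\rho(x_l,x_t)^2$, for $t\le m$;*
3. *the signatures $s^{\nu_t(x)}(x_{t+1})$, for $1\le t<m$. These are continuous functions of the table.*

**Proof:** The rank is the number of non-zero eigenvalues, and $2c_t=\operatorname{tr}D_t^2-\operatorname{tr}D_{t-1}^2$.

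Let $v=(\rho(x_l,x_{t+1}))_{l\le t}$. For large $|z|$, the Schur complement formula gives
$$\frac{\det(zI-D_{t+1})}{\det(zI-D_t)}=z-\sum_{k\ge1}z^{-k}\,v^TD_t^{k-1}v .$$
The coefficients on the left are polynomials in the eigenvalues, and $v^TD_t^{k-1}v=t^ks_k^{\nu_t(x)}(x_{t+1})$. □

## 3 Distance Matrices of Low Rank

Arbitrarily many distinct points can have a matrix of *squared* distances of rank 3, as points on a line do. Nothing similar happens for the distances themselves. The reason is that points which approach one another geometrically have a non-singular distance matrix.

**Lemma 2** *Let $y_0,\dots,y_j$ be points of a metric space, $j\geq1$, and put $\delta_i=\rho(y_i,y_0)$. Assume that $\delta_i>0$ for $1\le i\le j$, and that $\delta_{i+1}\le\delta_i/25$ for $1\le i<j$. Then their distance matrix $D$ satisfies*
$$\tfrac13\,\delta_1\prod_{i=1}^j\delta_i\ \le\ |\det D|\ \le\ 2\cdot3^j\,\delta_1\prod_{i=1}^j\delta_i .$$

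**Proof:** Subtract the row of $y_0$ from the other rows, and then do the same with the columns. The result is
$$\begin{pmatrix}0&\delta^T\\ \delta&-G\end{pmatrix},\qquad G_{il}=\delta_i+\delta_l-\rho(y_i,y_l).$$
We have $G_{ii}=2\delta_i$, and the triangle inequality gives $0\le G_{il}\le2\min(\delta_i,\delta_l)$. Hence $G_{il}/\sqrt{\delta_i\delta_l}\le2\cdot5^{-|i-l|}$. The normalized matrix has diagonal entries 2 and off-diagonal row sums at most 1. As quadratic forms, therefore,
$$\operatorname{diag}(\delta)\le G\le3\operatorname{diag}(\delta).$$

Now $|\det D|=\det G\cdot\delta^TG^{-1}\delta$. The first factor lies between $\prod\delta_i$ and $3^j\prod\delta_i$. The second lies between $\frac13\sum\delta_i$ and $\sum\delta_i$, and $\delta_1\le\sum\delta_i\le2\delta_1$. □

Such configurations can be extracted from large sets by the nested partition argument familiar from metric Ramsey theory, compare [4].

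**Proposition 1** *If the distance matrix of a finite metric space $Y$ has rank at most $r$, where $r\ge1$, then $Y$ has at most $N_r=201^{r^2}$ points.*

**Proof:** The map $y\mapsto\rho(y,\cdot)$ embeds $Y$ isometrically in a subspace of $\ell^\infty(Y)$ of dimension at most $r$. By comparing volumes, a subset of diameter $\Delta>0$ contains at most $201^r$ points at mutual distances greater than $\Delta/100$. It can thus be split into at most $201^r$ parts of diameter at most $\Delta/50$.

Suppose that $|Y|>N_r$. Choosing a largest part each time, we obtain $Y=Y_1\supset\dots\supset Y_r$ with $|Y_r|\ge2$, whose diameters satisfy $\Delta_{i+1}\le\Delta_i/50$. Fix $y_0\in Y_r$, and choose $y_i\in Y_i$ with $\delta_i=\rho(y_i,y_0)\ge\Delta_i/2$. Then $\delta_{i+1}\le\Delta_i/50\le\delta_i/25$. Lemma 2 gives a non-singular submatrix of order $r+1$, a contradiction. □

## 4 Recovering the Metric

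We now construct a word whose table forces the presence of a given configuration, up to a small error. We call it a *probe*.

**Proposition 2** *Let $a_1,\dots,a_r\in X$ and $0<\varepsilon\le1$. There is a word $p$ in the letters $a_i$ with the following property. Let $u$ be any word in these letters, possibly empty, and let $x=up$. If $x'$ is a word in $X'$ with $\Lambda(x')=\Lambda(x)$, then for some $t\ge|u|$,*
$$x_{t+i}=a_i,\qquad |\rho'(x'_{t+i},x'_{t+l})-\rho(a_i,a_l)|\le\varepsilon\qquad(1\le i,l\le r).$$
*The word $p$ does not depend on $X'$, and $|p|\le r(20K/\varepsilon^2)^r$, where $K=N_r^{\,r}+1$.*

**Proof:** Put $\theta=\varepsilon^2/9$, and define
$$p_0=a_1a_2\cdots a_r,\qquad p_j=\big(p_{j-1}\,a_j^{T_j}\big)^K,\qquad T_j=\lceil2|p_{j-1}|/\theta\rceil .$$
We take $p=p_r$. The length bound follows from $|p_j|\le20K\varepsilon^{-2}|p_{j-1}|$.

The distance matrix of $x$ has at most $r$ distinct rows. By Lemma 1, that of $x'$ has rank at most $r$. By Proposition 1, the set $Y$ of points occurring in $x'$ has at most $N_r$ elements.

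Call the copies of $p_0$ in the construction *blocks*. The *reading* of a block is the tuple $(y_1,\dots,y_r)\in Y^r$ found at the same positions in $x'$. There are fewer than $K$ possible readings. We prove by induction on $j$ that each copy of $p_j$ contains a block whose reading satisfies
$$|\rho'(y_i,y_l)-\rho(a_i,a_l)|\le\varepsilon\qquad(1\le i\le r,\ 1\le l\le j). \tag{2}$$
There is nothing to prove for $j=0$, and the case $j=r$ is the proposition.

Fix a copy of $p_j$. In each of its $K$ copies of $p_{j-1}$, choose a block given by the induction hypothesis. Two of the chosen blocks have exactly the same reading $(y_1,\dots,y_r)$. It remains to verify (2) for this reading with $l=j$.

Let these blocks occupy positions $s+1,\dots,s+r$ and $t+1,\dots,t+r$, with $L=t-s>0$. They are separated by $q\ge1$ of the runs $a_j^{T_j}$ inserted at stage $j$. Let $J$ be the set of positions in these runs. Each interval
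$$I_i=\{s+i,\dots,t+i-1\}$$
has $L$ elements and contains $J$. Also,
$$L-|J|\le(q+1)|p_{j-1}|\le\theta qT_j\le\theta L. \tag{3}$$

We have $x_{s+i}=x_{t+i}=a_i$ and $x'_{s+i}=x'_{t+i}=y_i$. Thus, in $c_{t+i}-c_{s+i}$, all terms coming from positions before $s+i$ cancel, for both words. Lemma 1 gives
$$\sum_{n\in I_i}\rho(x_n,a_i)^2=\sum_{n\in I_i}\rho'(x'_n,y_i)^2. \tag{4}$$

For $i=j$, the left side is at most $\theta L$, by (3). Hence $\sum_{n\in J}\rho'(x'_n,y_j)^2\le\theta L$. Now fix any $i$, and write $\|\cdot\|$ for the root mean square over $n\in I_i$. Using (3) again,
$$\|\rho(x_n,a_j)\|\le\sqrt\theta,\qquad\|\rho'(x'_n,y_j)\|\le\sqrt{2\theta}.$$
By the triangle inequality, $\|\rho(x_n,a_i)\|$ is within $\sqrt\theta$ of $\rho(a_i,a_j)$, and $\|\rho'(x'_n,y_i)\|$ is within $\sqrt{2\theta}$ of $\rho'(y_i,y_j)$. These two root mean squares are equal, by (4). Since $(1+\sqrt2)\sqrt\theta\le\varepsilon$, the induction is complete. □

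**Theorem 2 (Tables Determine the Metric)** *Let $X$ and $X'$ be compact metric spaces. Then:*

1. *$X$ embeds isometrically in $X'$ if and only if $\mathcal T_m(X)\subseteq\mathcal T_m(X')$ for all $m$.*
2. *$X$ is isometric to $X'$ if and only if $\mathcal T_m(X)=\mathcal T_m(X')$ for all $m$.*

**Proof:** Both conditions are clearly necessary. Assume the inclusions, and let $(a_i)$ be dense in $X$. The probe for $a_1,\dots,a_j$ with $\varepsilon=1/j$ has the same table as some word in $X'$. Proposition 2 then supplies the points required in (F2), and we obtain an isometric embedding.

If the sets of tables are equal, there are embeddings in both directions. Their compositions are onto by (F1), so both are isometries. □

A single infinite table can already carry this information.

**Corollary 1** *Let $X$ be a compact metric space. There is a dense $G_\delta$ set of sequences $x\in X^{\mathbb N}$ with the following property: every compact metric space that contains a sequence with the same infinite table as $x$ contains an isometric copy of $X$. Thus $X$ is, up to isometry, the smallest compact space in which that table occurs.*

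**Proof:** Fix a dense sequence $(a_i)$. Say that $x$ belongs to $\mathcal G_{j,n}$ if the following holds. Every word in a metric space, with mutual distances at most $j$ and with the same table as $(x_1,\dots,x_n)$, has entries whose mutual distances differ from those of $a_1,\dots,a_j$ by less than $1/j$.

The $n\times n$ pseudometric matrices bounded by $j$ that contain no such configuration form a compact set, and so do their tables. Hence $\mathcal G_{j,n}$ is open.

The union $\mathcal G_j=\bigcup_n\mathcal G_{j,n}$ is dense. Indeed, given an initial word $u$, divide all distances by $j$. Then append the probe whose letters are $a_1,\dots,a_j$ and the points of $u$, with $\varepsilon=1/(2j^2)$.

By Baire's theorem and (F2), the set $\bigcap_j\mathcal G_j$ has the required properties. The smallest space is unique by (F1). □

## 5 Extension to Random Sampling

In §5.1 we assume that $\mu$ and $\mu'$ have full support and that
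$$\mathcal L_m(X,\mu)=\mathcal L_m(X',\mu')\quad\text{for all }m. \tag{5}$$
Taking supports and applying Theorem 2, we may identify $X'$ with $X$. Let $G$ be the isometry group of $X$, which is compact in the uniform topology. The goal is to find an element of $G$ that carries $\mu$ to $\mu'$.

### 5.1 Comparing Laws of Signatures

We condition on the first rows of the table. However unlikely the conditioning event is, the later points remain independent samples from the measure.

**Lemma 3** *Assume (5). There are numbers $\beta_n\to0$ such that, for every $w\in X^n$, one can find $x,x'\in X^n$ with*
$$\Lambda(x)=\Lambda(x')=\Lambda(w),\qquad W\big(s^{\nu_n(x)}_*\mu,\ s^{\nu_n(x')}_*\mu'\big)\le2\beta_n .$$

**Proof:** Let $q=\lceil\sqrt n\rceil$, and let $\xi$ be a word of $n+q$ independent samples from $\mu$. By Lemma 1, the measure
$$\pi(\xi)=\frac1q\sum_{t=n}^{n+q-1}\delta_{s^{\nu_t(\xi)}(\xi_{t+1})}$$
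on $[0,1]^{\mathbb N}$ is a continuous function of $\Lambda(\xi)$. Let $\hat\mu_q$ be the empirical measure of the last $q$ points. By (1),
$$W\big(\pi(\xi),s^{\nu_n(\xi)}_*\mu\big)\le2q/n+2W(\hat\mu_q,\mu). \tag{6}$$
Define $\xi'$ and $\hat\mu'_q$ in the same way from $\mu'$, and set
$$\beta_n=2q/n+8\max\big\{\mathbb E\,W(\hat\mu_q,\mu),\ \mathbb E\,W(\hat\mu'_q,\mu')\big\}.$$
Then $\beta_n\to0$, by the law of large numbers for empirical measures on a compact space.

Fix $\eta>0$, and let $U$ be the compact set of words in $X^n$ whose table is within $\eta$ of $\Lambda(w)$. It contains a neighborhood of $w$, so it has positive probability. Condition each of $\xi$ and $\xi'$ on having its first $n$ entries in $U$. This event depends only on the table. By (5), $\pi(\xi)$ and $\pi(\xi')$ therefore have a common conditional law $Q$.

Let $A$ be the compact set of measures that are within $\beta_n$ of $s_*^{\nu_n(x)}\mu$ for some $x\in U$. Define $A'$ likewise with $\mu'$. The conditioning does not affect $\hat\mu_q$ or $\hat\mu'_q$. Thus (6) and Markov's inequality give $Q(A)\ge3/4$ and $Q(A')\ge3/4$.

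Consequently, $A$ meets $A'$, and the asserted inequality holds for some $x,x'\in U$. Let $\eta\downarrow0$ and take a convergent subsequence of these pairs. □

The words $x$ and $x'$ need not be isometric copies of $w$. If $w$ ends with a probe, however, we can still identify their signature maps.

**Proposition 3** *Assume (5). For every measure $\nu$ on $X$ there are $g,g'\in G$ such that*
$$s^\nu_*(g_*\mu)=s^\nu_*(g'_*\mu').$$

**Proof:** Let $(a_i)$ be dense in $X$, and let $p^j$ be the probe for $a_1,\dots,a_j$ with $\varepsilon=1/j$. Choose words $u^j$ in these letters whose empirical measures converge weakly to $\nu$. By repeating $u^j$, we may assume that $|u^j|\ge j|p^j|$. Put $w^j=u^jp^j$ and $n_j=|w^j|$.

Let $x^j,x'^j$ be the words given by Lemma 3 for $w^j$. Along a subsequence, their empirical measures converge to some $\sigma$ and $\sigma'$. By continuity of signatures,
$$s^\sigma_*\mu=s^{\sigma'}_*\mu'. \tag{7}$$

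Apply Proposition 2 to $w^j$ and $x^j$, and let $t_j\ge|u^j|$ be the resulting position. By (F2), along a further subsequence, $x^j_{t_j+i}\to h(a_i)$ for every $i$, where $h:X\to X$ is an isometric embedding. By (F1), $h\in G$.

Fix $i$, and write $t=t_j+i-1$. Lemma 1 gives
$$s^{\nu_t(x^j)}(x^j_{t+1})=s^{\nu_t(w^j)}(a_i).$$
Since $t/n_j\to1$, the two empirical measures here converge to $\sigma$ and $\nu$, respectively. Hence $s^\sigma(h(a_i))=s^\nu(a_i)$. By density, $s^\sigma=s^\nu\circ h^{-1}$.

In the same way, $s^{\sigma'}=s^\nu\circ h'^{-1}$ for some $h'\in G$. Substitution in (7) finishes the proof. □

### 5.2 Signatures That Separate Points

The isometries in Proposition 3 depend on $\nu$. We therefore look for one measure $\nu$ whose signatures separate all pairs of points that are not close. We use a dimension count of the kind found in generic embedding theorems [16]. The proof of the next lemma is deferred to Appendix A.

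**Lemma 4** *Let $Z\subset\mathbb R^q\times\mathbb R^r$ be real algebraic, with fibers $Z_p\subset\mathbb R^r$. Let $E\subset\mathbb R^q$ have Hausdorff dimension less than $\kappa$. If $\dim Z_p\le r-\kappa$ for all $p\in E$, then $\bigcup_{p\in E}Z_p$ has Lebesgue measure zero.*

**Proposition 4** *Let $X$ be compact and finite dimensional, and let $\varepsilon>0$. There is a finitely supported measure $\nu$ such that $s^\nu(x)\ne s^\nu(y)$ whenever $\rho(x,y)\ge\varepsilon$.*

**Proof:** Fix an integer $\kappa$ greater than the Hausdorff dimension of $X\times X$. We may assume that the compact set $P=\{(x,y):\rho(x,y)\ge\varepsilon\}$ is not empty.

For a finite set $F\subset X$, the formula for $s_k^\nu(x)$ makes sense for complex weights $\nu\in\mathbb C^F$. It is a homogeneous polynomial of degree $k$ in $\nu$. Consider the algebraic cone
$$V_F(x,y)=\{\nu\in\mathbb C^F:\ s_k^\nu(x)=s_k^\nu(y)\text{ for }1\le k\le|F|\}.$$
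We will choose $F$ so that this cone has codimension at least $\kappa$ for all but finitely many pairs in $P$. Write $H(S,x)$ for the determinant of the distance matrix of the word consisting of a finite set $S$ followed by $x$.

*Step 1: If $\nu\in V_F(x,y)$ has support $S\neq\emptyset$, then $H(S,x)=H(S,y)$.*

Let $D$ be the distance matrix of $S$, let $M=\operatorname{diag}(\nu|_S)$, and let $v=(\rho(a,x))_{a\in S}$. Then
$$s_k^\nu(x)=v^TM(DM)^{k-1}v,\qquad H(S,x)=-v^T\operatorname{adj}(D)v=-\frac{v^TM\operatorname{adj}(DM)v}{\det M}.$$
By the Cayley–Hamilton theorem, $\operatorname{adj}(DM)$ is a polynomial in $DM$ of degree less than $|S|$. So $H(S,x)$ is a linear combination of $s_1^\nu(x),\dots,s_{|S|}^\nu(x)$, with coefficients that do not depend on $x$. This proves the claim.

*Step 2: If $(x,y)\in P$ and one of $x,y$ is not isolated, there is a set $B$ of $\kappa$ points such that*
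$$H(S,x)\ne H(S,y)\quad\text{for every non-empty }S\subseteq B. \tag{8}$$

Say that $x$ is not isolated. Choose $B=\{b_1,\dots,b_\kappa\}$ so that the distances $\delta_i=\rho(b_i,x)$ are positive and satisfy
$$\delta_1\le6^{-\kappa}\varepsilon/100,\qquad\delta_{i+1}\le\delta_i/100.$$
Let $S=\{b_{i_1},\dots,b_{i_j}\}$ with $i_1<\dots<i_j$, and put $\Pi=\prod_{l<j}\delta_{i_l}$. Lemma 2, with base point $x$, gives
$$|H(S,x)|\le2\cdot3^j\delta_1^2\,\Pi .$$

Next take $b_{i_j}$ as base point, and order the other points as $y,b_{i_1},\dots,b_{i_{j-1}}$. The distance from the base point to $y$ is at least $\varepsilon/2$, and its distance to $b_{i_l}$ lies in $[0.99\,\delta_{i_l},1.01\,\delta_{i_l}]$. Lemma 2 applies again and gives
$$|H(S,y)|\ge\tfrac13(\varepsilon/2)^2\,2^{1-j}\,\Pi .$$
Thus $|H(S,x)|/|H(S,y)|\le12\cdot6^j\delta_1^2/\varepsilon^2<1$, which proves (8).

*Step 3: Choice of $F$ and $\nu$.*

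For fixed $B$, condition (8) is open in $(x,y)$. If $x$ and $y$ are both isolated, then $\{(x,y)\}$ is open, and (8) holds with $B=\{x\}$. Cover $P$ by finitely many open sets of these two kinds. Let $F$ be the union of the corresponding sets $B$, and put $r=|F|$. Call the pairs that occur as singletons of the second kind *exceptional*.

By Step 1, condition (8) implies $V_F(x,y)\cap\mathbb C^B=\{0\}$. Every irreducible component of a cone contains the origin. The affine dimension theorem [9, I.7.1] therefore gives $\dim_{\mathbb C}V_F(x,y)\le r-|B|$. The real dimension of the set of real points obeys the same bound [2, §2.8]. This bound is $r-1$ for the finitely many exceptional pairs, and $r-\kappa$ for all other pairs in $P$.

The equations of $V_F(x,y)$ are polynomial in $\nu$ and in the vector
$$p(x,y)=\big(\rho(x,a),\rho(y,a)\big)_{a\in F}\in\mathbb R^{2r}.$$
This vector is a Lipschitz function of $(x,y)$, so its range has Hausdorff dimension less than $\kappa$. Apply Lemma 4 to the non-exceptional pairs, and add the finitely many exceptional cones. It follows that
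$$\mathbb R^F\cap\bigcup_{(x,y)\in P}V_F(x,y)$$
is a null set. Choose positive weights outside it. By homogeneity, they can be normalized to have sum 1. □

### 5.3 Recovering the Measure

**Theorem 3 (Random Tables Determine the Metric and the Measure)** *Let $X,X'$ be compact metric spaces with measures $\mu,\mu'$ of full support. Assume that at least one of the following holds:*

1. *$X$ is finite dimensional;*
2. *the isometry group of $X$ is totally disconnected (for example, finite).*

*Then $\mathcal L_m(X,\mu)=\mathcal L_m(X',\mu')$ for all $m$ if and only if there is an isometry of $X$ onto $X'$ carrying $\mu$ to $\mu'$.*

**Proof:** Such an isometry clearly makes the laws equal. Conversely, assume (5), and identify $X'$ with $X$ by Theorem 2. For each $\varepsilon\in(0,1)$ we will find $g,g'\in G$ and a continuous map $u$ on $X$, with fibers of diameter at most $4\sqrt\varepsilon$, such that
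$$u_*(g_*\mu)=u_*(g'_*\mu'). \tag{9}$$

This suffices. By disintegrating over the common image measure, we can couple $g_*\mu$ and $g'_*\mu'$ so that the two points have the same value of $u$. Hence $W((g'^{-1}g)_*\mu,\mu')\le4\sqrt\varepsilon$. As $\varepsilon\downarrow0$, compactness of $G$ provides the required isometry.

In case 1, take $u=s^\nu$, with $\nu$ given by Proposition 4. Then (9) is Proposition 3.

In case 2, every neighborhood of the identity in $G$ contains an open subgroup [10, Theorem 7.7]. Choose an open subgroup $N$ that moves no point by more than $\varepsilon$. It is compact and has finite index. Let $a_1,\dots,a_r$ be an $\varepsilon$-net of $X$. Let $\sigma_i$ be the image of the normalized Haar measure of $N$ under $h\mapsto h(a_i)$, and put
$$u_i=s_1^{\sigma_i},\qquad u=(u_1,\dots,u_r).$$
The map $u$ is $N$-invariant, and $|u_i(x)-\rho(a_i,x)^2|\le2\varepsilon$. If $u(x)=u(y)$ and $\rho(a_i,x)\le\varepsilon$, then $\rho(a_i,y)^2\le5\varepsilon$. So the fibers of $u$ have diameter at most $4\sqrt\varepsilon$.

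For a probability vector $\theta$, apply Proposition 3 to $\nu=\sum\theta_i\sigma_i$ and look at the first coordinate of the signature. We get $g,g'\in G$ such that
$$\int\langle\theta,u\circ g\rangle^k\,d\mu=\int\langle\theta,u\circ g'\rangle^k\,d\mu'\qquad(k\ge1). \tag{10}$$
This condition depends only on the cosets $Ng$ and $Ng'$. Each of the finitely many pairs of cosets defines a closed set of vectors $\theta$, and these sets cover the simplex. One of them therefore has non-empty relative interior.

For that pair, the homogeneous polynomials in (10) agree identically. All mixed moments of the bounded vectors $u\circ g$ and $u\circ g'$ then agree, which proves (9). □

**Remark 2** No fixed $m$ suffices, even for finite spaces. On $m+1$ points at mutual distance 1, the law of $D_m$ depends only on the first $m$ power sums of the weights. Start with distinct positive weights, and slightly change the constant term of the monic polynomial having them as roots. These power sums do not change, but the set of weights does.

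## 6 Object Recognition from Approximate Distances

We return to the setting of [14]. Define
$$\Delta\big((X,\mu),(X',\mu')\big)=\sum_{m\ge1}2^{-m}\,W\big(\mathcal L_m(X,\mu),\mathcal L_m(X',\mu')\big).$$
By Theorem 3, this is a metric on the isomorphism classes of compact finite dimensional spaces with measures of full support.

Let $\mathcal S_1,\mathcal S_2$ be compact connected smooth sub-manifolds of Euclidean spaces, without boundary. Equip them with their intrinsic distances and normalized volumes $\mu_1,\mu_2$. Suppose that we have $n$ points on $\mathcal S_i$, with empirical measure $\hat\mu_i$, and a symmetric matrix that approximates their pairwise distances with entrywise error at most $e_i$.

Draw $m$ indices uniformly with replacement, and let $\hat{\mathcal L}_m^{\,i}$ be the law of the table of the corresponding submatrix. Define $\hat\Delta$ from these laws by the same series. It involves no correspondence between the two clouds.

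**Corollary 2** *We have $\Delta(\mathcal S_1,\mathcal S_2)=0$ if and only if $\mathcal S_1$ and $\mathcal S_2$ are isometric, and*
$$|\hat\Delta-\Delta(\mathcal S_1,\mathcal S_2)|\le\sum_{i=1}^2\big(2e_i+12\,W(\hat\mu_i,\mu_i)\big).$$

**Proof:** The first statement follows from Theorem 2 and the invariance of volume under isometries.

For the second, take $m$ independent copies of an optimal coupling of $\hat\mu_i$ and $\mu_i$. The expected largest difference between entries of the two resulting matrices is at most $e_i+2mW(\hat\mu_i,\mu_i)$. By Weyl's inequality, the tables differ by at most $m$ times the largest entry difference. Hence
$$W\big(\hat{\mathcal L}^{\,i}_m,\mathcal L_m(\mathcal S_i,\mu_i)\big)\le me_i+2m^2W(\hat\mu_i,\mu_i).$$
Sum over $m$, using $\sum m2^{-m}=2$ and $\sum m^22^{-m}=6$. □

Consider independent uniform samples from a $k$-dimensional sub-manifold, with distances computed in the union of balls of radius $h_n$ around the samples. If $h_n\to0$ and $nh_n^k/\log n\to\infty$, the largest distance error tends to zero in probability [14, Theorem 7]. With these distances, $\hat\Delta$ converges in probability to a limit that vanishes exactly for isometric manifolds.

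For a prescribed accuracy and a bounded class of objects, tables of one fixed size are enough. Let $\mathcal C(k,c)$ be the class of compact spaces $(X,\mu)$ of diameter at most 1 in which every closed ball of radius $t\le1$ has measure at least $ct^k$.

**Corollary 3** *For all $k,c,\varepsilon>0$ there are $m$ and $\delta>0$ such that any two members of $\mathcal C(k,c)$ with*
$$W\big(\mathcal L_m(X,\mu),\mathcal L_m(X',\mu')\big)<\delta$$
*are at Gromov–Hausdorff–Prokhorov distance less than $\varepsilon$.*

**Proof:** The lower mass bound gives full support and covering numbers $O(t^{-k})$, uniformly over the class. The class is therefore precompact for this distance [1]. The mass bound passes to limits, so the class is compact. Each $\mathcal L_m$ is continuous on it.

If the statement failed, there would be pairs at distance at least $\varepsilon$ whose laws $\mathcal L_j$ are within $1/j$, for every $j$. Deleting rows of a table is 1-Lipschitz, so a limit pair would have equal laws for every $m$. This contradicts Theorem 3. □

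## 7 Concluding Remarks

One spectrum does not determine a distance matrix, but the spectra of nested clouds determine a compact metric space. For finite dimensional compact spaces, their joint laws also determine any sampling measure of full support. In this sense, neither eigenvectors nor point correspondences are needed to identify the intrinsic shape of a sampled manifold.

These are identifiability results, and they do not provide a fast recognition algorithm. The probes are very long, and the constants in Corollary 3 come from compactness. Useful bounds for manifolds of bounded geometry remain to be found.

Three further questions are left open:

- Does Theorem 3 hold for all complete separable spaces?
- Do the laws of the individual rows of the table suffice, in place of their joint laws?
- Does Corollary 1 hold for almost every independent random sequence?

## A Deferred Proof

**Proof: (Lemma 4)** By the $C^1$ cell decomposition theorem [6, Chapter 7, §3], $Z$ is a finite union of semialgebraic $C^1$ cells. Each cell $C$ is obtained from a base cell $C_0\subset\mathbb R^q$ in $r$ steps. At each step one takes either the graph of a $C^1$ function, or the band between two such functions, with infinite bounds allowed.

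Parametrizing each band by $(0,1)$ gives a locally Lipschitz surjection
$$C_0\times(0,1)^e\longrightarrow C$$
which preserves the first factor. Here $e$ is the number of bands, and it equals the dimension of every fiber of $C$ over $C_0$.

If $C_0$ meets $E$, then $e\le r-\kappa$. By the product inequality for Hausdorff dimension [13, Chapter 8],
$$\dim_H\big((C_0\cap E)\times(0,1)^e\big)\le\dim_HE+e<r .$$
Locally Lipschitz maps do not increase Hausdorff dimension. So the part of $C$ lying over $E$, and also its projection to $\mathbb R^r$, has dimension less than $r$. The set in the lemma is the finite union of these projections. □

## References

[1] R. Abraham, J.-F. Delmas, and P. Hoscheit, "A note on the Gromov–Hausdorff–Prokhorov distance between (locally) compact metric measure spaces," *Electron. J. Probab.* **18**, 2013.

[2] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

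[3] E. Bogomolny, O. Bohigas, and C. Schmit, "Spectral properties of distance matrices," *J. Phys. A* **36**, 2003.

[4] J. Bourgain, T. Figiel, and V. Milman, "On Hilbertian subsets of finite metric spaces," *Israel J. Math.* **55**, pp. 147–152, 1986.

[5] D. Burago, Y. Burago, and S. Ivanov, *A Course in Metric Geometry*, American Mathematical Society, 2001.

[6] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[7] A. Elad and R. Kimmel, "Bending invariant representations for surfaces," *Proc. CVPR*, 2001.

[8] M. Gromov, *Metric Structures for Riemannian and Non-Riemannian Spaces*, Chapters 3 and 3½, Birkhäuser, 1999.

[9] R. Hartshorne, *Algebraic Geometry*, Springer, 1977.

[10] E. Hewitt and K. A. Ross, *Abstract Harmonic Analysis I*, Springer, 1963.

[11] V. Koltchinskii and E. Giné, "Random matrix approximation of spectra of integral operators," *Bernoulli* **6**, pp. 113–167, 2000.

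[12] C. Maria, S. Oudot, and E. Solomon, "Intrinsic topological transforms via the distance kernel embedding," arXiv:1912.02225, 2019.

[13] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.

[14] F. Mémoli and G. Sapiro, "Distance functions and geodesics on point clouds," preprint, University of Minnesota, May 2003.

[15] F. Mémoli and G. Sapiro, "A theoretical and computational framework for isometry invariant recognition of point cloud data," *Found. Comput. Math.* **5**, pp. 313–347, 2005.

[16] T. Sauer, J. A. Yorke, and M. Casdagli, "Embedology," *J. Stat. Phys.* **65**, pp. 579–616, 1991.

[17] A. M. Vershik, "Random metric spaces and universality," *Russian Math. Surveys* **59**, pp. 259–295, 2004.

[18] A. M. Vershik and F. V. Petrov, "Limit spectral measures of matrix distributions of metric triples," *Funct. Anal. Appl.* **57**, 2023.

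[19] A. M. Vershik, G. A. Veprev, and P. B. Zatitskii, "Dynamics of metrics in measure spaces and scaling entropy," *Russian Math. Surveys* **78**, 2023; arXiv:2311.14550.
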